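# A Complexity Dichotomy for Minimax Prediction with Expert Advice under Analytic Binary Losses

Claude

*Autonomous unpublished manuscript*

We ask for which losses the game of prediction with $N$ experts can be solved efficiently from a given position. We answer this for binary outcomes and every proper loss whose entropy is efficiently computable and real analytic with negative second derivative. For multiples of log loss the value has a closed form. For every other such loss, squared error included, it is NP-hard to find the value to within an inverse polynomial in $N$, and unless P = NP no polynomial time strategy comes that close to the value. The hard positions have unequal scores and $\log_2 N$ rounds left. Hardness of the value extends to the Brier and spherical scores on any fixed finite alphabet.

## 1 The Setup

We use the game of Chung [6], written with losses in place of payoffs. In each of $T$ rounds, the experts announce $e_1,\dots,e_N\in[0,1]$, we choose $d\in[0,1]$, and an outcome $y\in\{0,1\}$ is revealed. The *score* $x_i$ of expert $i$ then increases by $\ell(d,y)-\ell(e_i,y)$. Our *net loss* is the largest final score. An opponent chooses the advice and the outcomes.

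The initial scores may be unequal. This happens in the middle of a game. It also happens when we want a separate regret bound $r_i$ against each expert, which corresponds to starting from $x_i=-r_i$.

**Definition:** A game is *analytic* if
$$\ell(d,1)=H(d)+(1-d)H'(d),\qquad \ell(d,0)=H(d)-dH'(d),$$
where the *entropy* $H$ is continuous on $[0,1]$, vanishes at $0$ and $1$, and is real analytic with $H''<0$ on $(0,1)$. We also require that $H$ can be evaluated to accuracy $\delta$ in time polynomial in $1/\delta$.

This is Savage's representation of a proper loss [15]. At $d=0,1$ the losses are defined as limits and may be infinite, with the conventions $0\cdot\infty=0$ and $\infty-\infty=-\infty$. The function $\ell(\cdot,1)$ is decreasing, $\ell(\cdot,0)$ is increasing, and $\ell(y,y)=0$. Properness means that
$$p\,\ell(d,1)+(1-p)\,\ell(d,0)\ge H(p),$$
with equality at $d=p$.

Let $p_0$ maximize $H$, and put $\gamma=H(p_0)>0$. Every decision loses at least $\gamma$ on one of the two outcomes. The game is fixed throughout, and the input consists only of $T$ and the scores.

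## 2 Applications

The following games are analytic.

1. Gambling, or log loss.
   $H(p)=-p\ln p-(1-p)\ln(1-p)$, the Shannon entropy.

2. Squared error.
   $H(p)=p(1-p)$.

   Allowing all outcomes in $[0,1]$ does not change the value, because score increments are affine in $y$ and the value is convex in the scores (see Section 3). After rescaling, this is the signal prediction game of [6].

3. The spherical score.
   $H(p)=1-\sqrt{p^2+(1-p)^2}$.

4. The exponential loss of boosting.
   $H(p)=2\sqrt{p(1-p)}$.

5. The loss $|y-d|^{1+1/t}$, for any rational $t>0$, after reparametrizing the decisions.
   $H(p)=(p^{-t}+(1-p)^{-t})^{-1/t}$.

We will see that the first game is easy and all the others are hard.

## 3 Foundations

Chung [6] built approximate strategies because the known exact method takes time exponential in $N$. He noted that the gambling game can be solved and that closed forms are otherwise rare. Vovk's aggregating algorithm [18] is efficient, and for many smooth losses its regret is asymptotically optimal [12].

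Minimax solutions are known in special cases. For linear losses these include two to five experts, exactly or in the long horizon limit [2, 4, 7, 10], regret trade-offs for two experts [13], and a game with a loss budget [1]. Calder and Drenska [5] recently showed that with six or more experts no fixed rank ordered opponent is optimal. This excludes one form of solution but gives no complexity bound. For squared error the minimax strategy is efficient when the competitors are the constant predictions [14]. Tang and Zhang [17] prove hardness for a different problem, that of aggregating calibrated experts. We know of no earlier classification of losses by the complexity of the expert game.

The value with $T$ rounds left satisfies $V_0(x)=\max_i x_i$ and
$$V_T(x)=\sup_e\,\min_d\,\max_y\,\big[\ell(d,y)+V_{T-1}(x-\ell(e,y))\big].\tag{1}$$
The inner game has the solution
$$\min_d\max_y\,[a_y+\ell(d,y)]=f(a_1,a_0):=\max_{0\le p\le1}\,[pa_1+(1-p)a_0+H(p)].\tag{2}$$
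Properness gives "$\ge$". For the converse, let $d$ be the maximizing $p$ and let $d_t=(1-t)d+ty$. Testing the maximum at $d_t$ and using properness gives $f\ge(1-t)f+t\,(a_y+\ell(d_t,y))$. Cancel $t$ and let $t\to0$. The cases with some $a_y=-\infty$ are immediate. By (2), every randomized decision is dominated by a pure one, so randomization helps neither side.

**Theorem 1 (Dichotomy Theorem).** *Fix an analytic game.*

*(i) If $H$ is $c$ times the Shannon entropy, then*
$$V_T(x)=c\ln\sum e^{x_i/c},$$
*where the sum is over the $\min(N,2^T)$ largest scores. The value and the optimal decision are computable in polynomial time.*

*(ii) Otherwise there is a constant $C$ such that computing $V_T(x)$ to within $N^{-C}$ is NP-hard. This holds even if $N=2^T$ and the scores are rationals in $[-1,1]$ with a common denominator at most $N^C$.*

Part (i) is elementary, and the gambling game was already reported as solved in [6]. The new statement is (ii).

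To begin the proof, unroll (1) on the binary tree of outcome sequences. The opponent writes advice at every node. Leaf $z$ receives $\max_i(x_i-\mathrm{Loss}_i(z))$, where $\mathrm{Loss}_i(z)$ is the total loss of expert $i$ along $z$. Each internal node receives $f$ of its children, with the 1-child first. Then $V_T(x)$ is the supremum of the root value. In particular, $V_T$ is convex and monotone, and it is 1-Lipschitz in the maximum norm.

*Proof of Theorem 1(i).* Here $e^{f(a,b)/c}=e^{a/c}+e^{b/c}$, and $P_i=e^{-\mathrm{Loss}_i/c}$ is an arbitrary distribution on the leaves. Hence
$$e^{V_T(x)/c}=\sup\sum_z\max_i e^{x_i/c}P_i(z).$$
Credit each leaf to an expert attaining its maximum, and let $\omega_i$ be the $P_i$-mass credited to $i$. Then $\omega_i\le1$ and $\sum_i\omega_i\le2^T$, which gives the upper bound. Point masses on distinct leaves attain it. The optimal decision is the maximizer in (2). ∎

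Put $M=f-\gamma$. This is a *mean*: it is monotone, $M(a,a)=a$, and $M(a+t,b+t)=M(a,b)+t$. When $N=2^T$, an *arrangement* is a bijection from experts to leaves. Its $M$-*value* is obtained by placing the scores on the leaves and applying $M$ up the tree.

**Lemma 1.** *If $N=2^T$ and $\max_ix_i-\min_ix_i\le\gamma$, then $V_T(x)$ equals $T\gamma$ plus the largest $M$-value of an arrangement.*

*Proof.* Given an arrangement, let each expert predict its own leaf with certainty. This gives "$\ge$".

Conversely, fix any advice. An expert has loss below $\gamma$ on at most one leaf, because two paths separate at some node. A leaf with value above $\min_ix_i$ gets that value from an expert whose loss there is below $\gamma$. These leaves are therefore matched to distinct experts. Extend the matching to an arrangement. Every leaf value is then at most the score placed on that leaf. ∎

The exponential means, which belong to log loss, are associative (see the Kolmogorov–Nagumo theory in [11]). We will show that every other analytic game lets the arrangement problem encode a three-dimensional matching.

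## 4 Finding Hard Positions

Assume from now on that $H$ is not a multiple of the Shannon entropy. We reduce from numerical three-dimensional matching. The input is three lists of $r\le n$ integers, each of absolute value at most $n$. The question is whether they can be split into $r$ triples with zero sum, each containing one entry from each list. This is NP-complete with $n$ written in unary [9, problem SP16]. We may take $n$ as large as we like.

Let $j$ be the least positive integer with $\binom{2j-1}{j}\ge n$, and put $T=2j+2$ and $N=2^T$. Then $T=O(\log n)$ and $n\le N\le n^{O(1)}$. Constants in $O(\cdot)$ depend only on the game. A positive quantity is *visible* if it is at least $n^{-K}$ for a constant $K$.

The scores will use four widely separated scales. The first three force the opponent to arrange certain experts in groups. The last carries the integers.

**The local form of the mean.** Write $M(a,b)=b+g(a-b)$. Near $0$ the function $g$ is analytic, and $g'(u)$ solves $H'(g'(u))=-u$. Define
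$$\Lambda(u)=\ln\frac{g'(u)}{1-g'(u)},\qquad \rho(u)=\Lambda'(u)=\frac1{g'(u)\,(1-g'(u))\,|H''(g'(u))|}.$$
This is the curvature ratio that governs mixability [8]. If $\rho$ were constant near $0$, analyticity and the boundary values would make $H$ a multiple of the Shannon entropy. Hence
$$\rho(u)=\rho(0)+c_0u^{k_0}+O(|u|^{k_0+1}),\qquad c_0\ne0,\quad k_0\ge1.$$

By analyticity we may name the outcomes so that $M(u,0)\ge M(0,u)$ for all small $u\ge0$. Then $p_0\ge\frac12$. Sibling subtrees can be exchanged, so for scores in a small interval we may replace $M$ in Lemma 1 by the symmetric mean
$$\bar M(a,b)=\min(a,b)+g(|a-b|).$$
There are two cases.

* **Case A:** $p_0=\frac12$ and $c_0>0$. Put $s=0$ and $\mu=\bar M$. Squared error is of this kind, with $\rho(u)=2/(1-u^2)$.
* **Case B:** all other games. Here $\Lambda(u)/u$ is strictly decreasing for small $u>0$. Put $s=1/n$ and $\mu(a,b)=M(a+s,b)-g(s)$.

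In both cases $\mu$ is a mean. Give each expert a *class* $i\in\{0,\dots,T\}$, with $\binom Ti$ experts in class $i$. Its score will be $si$ plus a small *offset*. In Case A every arrangement is *admissible*. In Case B an arrangement is admissible if each expert of class $i$ sits on a leaf with $i$ ones.

**Lemma 2.** *There is a constant $K$ such that, if all offsets have absolute value at most $n^{-K}$, then*
$$V_T(x)=T(\gamma+g(s))+\max_{\text{admissible}}\ (\mu\text{-value of the offsets}).\tag{3}$$

*Proof.* In Case A this is Lemma 1. In Case B, first take all offsets to be zero. Put $\theta=\Lambda(s)/s$ and
$$D(u)=\theta^{-1}\ln(1+e^{\theta u})-g(u).$$
Then $D'(u)=\sigma(\theta u)-\sigma(\Lambda(u))$, where $\sigma$ is the logistic function. So $D$ decreases on $[0,s]$ and increases on $[s,sT]$. For $u=ts$ with $0\le t\le2$,
$$\theta u-\Lambda(u)=\begin{cases}(t-1)\Lambda(0)+O(s),&p_0>\frac12,\\[2pt] \frac{|c_0|}{k_0+1}\,s^{k_0+1}\,t\,(t^{k_0}-1)+O(s^{k_0+2}),&p_0=\frac12.\end{cases}$$
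Thus $\Delta=\min(D(0),D(2s))-D(s)$ is visible.

Evaluate an arrangement with $\bar M$. To a node of height $i$ and value $a$, attach $Z=e^{\theta(a+iD(s))}$. If the values of its children differ by $u\ge0$, then
$$Z=(Z_1+Z_0)\,e^{-\theta(D(u)-D(s))}\le Z_1+Z_0.$$
So the root has $Z\le S:=(1+e^{\theta s})^T$, with equality if every gap is $s$.

Otherwise take a lowest node whose gap is not $s$. Its gap is a multiple of $s$, and $Z_1+Z_0\ge1$ there. Hence the root has $Z\le S-(1-e^{-\theta\Delta})$. Since $S$, $\theta$ and $1/\theta$ are at most polynomial in $n$, the root value drops by a visible amount.

Sufficiently small offsets cannot make up this drop. An optimal arrangement therefore has every gap equal to $s$ before the offsets are added. Put the larger child on the 1-side at every node. The arrangement is now admissible, and the offsets do not change the order of the children. Formula (3) follows by induction on the height. ∎

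Put $p=g'(s)$, $q=1-p$, $\eta=\rho(s)$ and $G(u)=g(s+u)-g(s)$. The *weight* $\pi_v$ of a node is the product, along its path from the root, of $p$ for each 1 and $q$ for each 0. All weights are visible. We have
$$\rho(s+u)=\eta+\kappa_0u^k+O(|u|^{k+1}).\tag{4}$$
Here $(k,\kappa_0)=(k_0,c_0)$ in Case A. In Case B, $k=1$ and $\kappa_0=\rho'(s)\sim c_0k_0s^{k_0-1}$. In both cases $|\kappa_0|$ is visible.

Let $L_\theta(u)=\theta^{-1}\ln(pe^{\theta u}+q)$. The logit of $L_\eta'$ is $\Lambda(s)+\eta u$, and the logit of $G'$ is $\Lambda(s+u)$. Integrating (4) therefore gives
$$G(u)=L_\eta(u)+\kappa u^{k+2}+O(|u|^{k+3}),\qquad \kappa=\frac{pq\,\kappa_0}{(k+1)(k+2)}.\tag{5}$$

**Forcing groups.** Call $h\ne0$ *forward* if it has the sign of $\kappa$. Put $h_1=h-G(h)$ and $h_0=-G(h)$, so that $\mu(h_1,h_0)=0$. A node is *good* if its children have equal values, or if its 1-child has value $h_1$ and its 0-child has value $h_0$. In Case A the order of the children is immaterial, here and below.

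**Lemma 3 (Rigidity).** *There is a constant $K_0$ with the following property. Let $h$ be forward with $|h|\le n^{-K_0}$. Prune the tree by turning some nodes into leaves. Give the leaves values in $\{h_1,h_0,0\}$, so that the total weights of $h_1$ and $h_0$ are positive and in the ratio $p:q$. Evaluate with $\mu$. If all internal nodes are good, the root has value $0$. Otherwise its value is at most $-n^{-K_0}|h|^{k+2}$.*

*Proof.* If all internal nodes of a subtree are good, its value lies in $\{h_1,h_0,0\}$. It equals $h_y$ only if all its leaves do. This proves the first claim.

For the second, put $\theta=\eta+2\kappa h^k/(pq)$. Since $L_\theta(u)-L_\eta(u)=(\theta-\eta)\big(\tfrac12pqu^2+O(|u|^3)\big)$, equation (5) gives
$$L_\theta(u)-G(u)=\kappa u^2(h^k-u^k)+O(|h|^{k+3})\qquad(|u|\le|h|).$$
Consider a node $v$ whose children have values $a,b$. Let $u=a-b$, taking $a\ge b$ in Case A. All values lie between $h_0$ and $h_1$, so $|u|\le|h|$. The defect at $v$ is
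$$E_v:=pe^{\theta a}+qe^{\theta b}-e^{\theta\mu(a,b)}=\theta\kappa u^2(h^k-u^k)+O(|h|^{k+3}).\tag{6}$$
Its main term is nonnegative. Telescoping gives
$$e^{\theta\cdot\text{root}}=\sum_{\text{leaves }z}\pi_ze^{\theta\cdot\text{value}(z)}-\sum_v\pi_vE_v.$$
The first sum is $1+O(|h|^{k+3})$, by the weight condition and (6) with $(a,b)=(h_1,h_0)$.

At a lowest bad node, both children have values in $\{h_1,h_0,0\}$, and $u\in\{-h,\pm h_1,\pm h_0\}$. The value $-h$ occurs only in Case B. Since $h_1=qh+O(h^2)$ and $h_0=-ph+O(h^2)$, the main term of (6) there is at least a constant times $|\kappa||h|^{k+2}$. The error terms total $O(T|h|^{k+3})$. Since $|\kappa|$ and the weights are visible, a large $K_0$ gives the claim. ∎

Choose forward numbers $\beta,\alpha$ and a number $\varepsilon>0$ with
$$|\beta|=n^{-K_1},\qquad|\alpha|=n^{-K_2},\qquad\varepsilon=n^{-K_3}.$$
Each exponent is a large constant, chosen after the preceding ones. The notation $O^*(\cdot)$ hides a factor $n^K$ with $K$ independent of $K_3$.

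The experts have the following types.

| Type | Number and class | Base offset | Labels |
|---|---|---|---|
| 1 | $r$ in class $j+2$ | $\beta_1+\alpha_1$ | list 1 |
| 2 | $r$ in class $j+1$ | $\beta_0+\alpha_1$ | list 2 |
| 3 | $r$ in class $j+1$, $r$ in class $j$ | $\alpha_0$ | list 3, once in each class |
| 0 | all remaining experts | $0$ | none |

Put $\pi_*=(pq)^j$. In any admissible arrangement, the four labeled groups occupy leaves of weights $p^2\pi_*$, $pq\pi_*$, $pq\pi_*$ and $q^2\pi_*$ respectively.

**Definition:** A node is *inner* if all leaves under its 1-child have type 1 and all leaves under its 0-child have type 2. A node is *outer* if the leaves under its 1-child are covered by inner nodes of that subtree and all leaves under its 0-child have type 3. Other internal nodes are *flat*. An admissible arrangement is *regular* if every labeled leaf lies under an outer node.

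We apply Lemma 3 twice to the base offsets. First ignore the $\alpha$ terms, which changes the root value by at most $|\alpha|$, and take $h=\beta$. Either the root value is visibly negative, or inner nodes cover all leaves of types 1 and 2.

In the latter case, restore the $\alpha$ terms and turn each inner node into a leaf. Its value is exactly $\alpha_1$. These leaves have total weight $rp\pi_*$, and those of type 3 have total weight $rq\pi_*$, so the lemma applies with $h=\alpha$. We obtain two conclusions about the base offsets.

* A regular arrangement has value $0$, and each of its flat nodes has children of equal value.
* Every other admissible arrangement has value at most $-n^{-K}$, with $K$ independent of $K_3$.

**Encoding the integers.** Pass to the variables $w=e^{\eta\cdot\text{offset}}$, and let $F(w,w')$ be $\mu$ written in these variables. It is homogeneous of degree one. At a point with gap $u=\eta^{-1}\ln(w/w')$, with $u>0$ in Case A, differentiation gives
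$$F_{12}=\frac{F}{ww'}\,G'(u)\,(1-G'(u))\Big(1-\frac{\rho(s+u)}{\eta}\Big),\qquad F_{11}=-\frac{w'}{w}F_{12}.\tag{7}$$
Suppose $u/h$ is close to 1, for $h=\alpha$ or $h=\beta$. By (4), both $F_{11}$ and $-F_{12}$ are then positive and of exact order $|\kappa_0||h|^k$. Also $F_1$ and $F_2$ are close to $p$ and $q$.

Define
$$\Psi(w_1,w_2,w_3)=F(F(w_1,w_2),w_3).$$
Let $w^0$ correspond to the base offsets of types 1, 2 and 3, so that $\Psi(w^0)=1$. At $w^0$, with superscripts indicating the gap,
$$\Psi_{13}=F^\alpha_{12}F^\beta_1,\qquad\Psi_{23}=F^\alpha_{12}F^\beta_2,\qquad\Psi_{12}=F^\alpha_{11}F_1^\beta F_2^\beta+F_1^\alpha F^\beta_{12}.$$
Because $|\alpha|$ is much smaller than $|\beta|$, all three are negative and of visible size. There are therefore visible numbers $\lambda_1,\lambda_2,\lambda_3$ with $\Psi_{il}=-\lambda_i\lambda_l$ for $i\ne l$. Euler's relation $\sum_l\Psi_{il}w^0_l=0$ shows that $\Psi_{ii}>0$, so $\nu_i:=1+\Psi_{ii}/\lambda_i^2>1$.

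We now fix the scores. An expert of type $i\in\{1,2,3\}$ with label $t$ receives
$$w=w_i^0+\varepsilon t/\lambda_i.$$
For real $t_i$ with $|t_i|\le n$, Taylor's theorem gives
$$\Psi\big((w_i^0+\varepsilon t_i/\lambda_i)_i\big)=1+\sum_{i=1}^3\chi_i(t_i)-\frac{\varepsilon^2}2(t_1+t_2+t_3)^2+O^*(\varepsilon^3),\tag{8}$$
where $\chi_i(t)=\varepsilon\Psi_it/\lambda_i+\frac12\varepsilon^2\nu_it^2$. Thus the only interaction between labels is a penalty on their sum. Hardness from a fixed cost function on triples is familiar from three-dimensional assignment problems [3].

Put
$$U=1+\pi_*\sum_{i=1}^3\ \sum_{t\in\text{list }i}\chi_i(t),\qquad \tau=T(\gamma+g(s))+\eta^{-1}\ln U,\qquad\delta=\varepsilon^{5/2}.$$

**Lemma 4.** *If the matching problem is solvable, then $V_T(x)\ge\tau-\delta$. Otherwise $V_T(x)\le\tau-5\delta$.*

*Proof.* Let $W$ be the root value of an admissible arrangement, in the $w$ variables. The labels change $W$ by $O^*(\varepsilon)$, and $U=1+O^*(\varepsilon)$. An irregular arrangement therefore falls short of $U$ by a visible amount that does not depend on $K_3$. It remains to consider regular arrangements.

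At a flat node the children differ by $O^*(\varepsilon)$. By (5), $F(w,w')=pw+qw'+O^*(\varepsilon^3)$ there. Replacing $F$ by this weighted average at every flat node changes $W$ by $O^*(\varepsilon^3)$.

Associate three blocks of leaves with each inner node $v$: its type 1 leaves, its type 2 leaves, and the type 3 leaves of the outer node above it. Let $\bar t_{i,v}$ and $\sigma^2_{i,v}$ be the $\pi$-weighted mean and variance of the labels in block $i$. Let $\bar w_{i,v}$ be the corresponding mean of $w$.

The 1-child of an outer node $o$ now holds the average of $F(\bar w_{1,v},\bar w_{2,v})$ over the inner nodes $v$ under $o$, with weights $\pi_v/(p\pi_o)$. Since $F_{11}>0$ near gap $\alpha$, Jensen's inequality gives
$$W\le1+\sum_v\frac{\pi_v}p\big[\Psi(\bar w_{1,v},\bar w_{2,v},\bar w_{3,v})-1\big]+O^*(\varepsilon^3).$$

Insert (8). The number $\chi_i(\bar t_{i,v})$ is the block mean of $\chi_i$ minus $\frac12\varepsilon^2\nu_i\sigma_{i,v}^2$. In the sum of the block means, a leaf $z$ of type 1, 2 or 3 has coefficient $\pi_z/p^2$, $\pi_z/(pq)$ or $\pi_z/q$ respectively. So each list entry has total coefficient $\pi_*$, whatever the arrangement. Hence
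$$W\le U-\frac{\varepsilon^2}2\sum_v\frac{\pi_v}p\Big[\sum_i\nu_i\sigma_{i,v}^2+\Big(\sum_i\bar t_{i,v}\Big)^2\Big]+O^*(\varepsilon^3).\tag{9}$$
If each outer node has just one inner node, this is an equality up to the error term.

Suppose the matching problem is solvable. Choose $r$ nodes of depth $2j$ with $j$ ones, and give one triple to each. Place its type 1 expert at $11$, its type 2 expert at $10$, and its two type 3 experts at $01$ and $00$. Fill the other leaves by class. All brackets in (9) vanish, so $W=U+O^*(\varepsilon^3)$.

Conversely, suppose all brackets vanish. Then each block carries a single label, and the three labels of each inner node sum to zero. An inner node has equally many leaves of types 1 and 2. An outer node has twice as many leaves of type 3 as of type 1. Taking one triple for each type 1 leaf thus uses every list exactly, and solves the problem.

If there is no solution, some bracket is therefore positive. It is visible, since the labels are integers and the weights are visible. So $W\le U-n^{-K}\varepsilon^2+O^*(\varepsilon^3)$, with $K$ independent of $K_3$. For large $K_3$, both claims follow from (3). ∎

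*Proof of Theorem 1(ii).* The case, the sign of $\kappa$ and the exponents are constants of the game. Near the points used, finite differences and inversion of $H'$ give $g,g',g''$ to any inverse polynomial accuracy in polynomial time. The scores and $\tau$ are obtained from these by formulas whose denominators have visible size. We may therefore compute them to accuracy $O(\varepsilon^3)$, as multiples of $\varepsilon^3$. Since $V_T$ is 1-Lipschitz, this rounding is absorbed by the error terms in Lemma 4. An approximation of $V_T(x)$ to within $\delta$ then decides the matching problem. ∎

A vector of regret bounds $(r_i)$ is achievable exactly when $V_T(-r_1,\dots,-r_N)\le0$. For log loss this is a Kraft inequality. For every game in part (ii), deciding it is coNP-hard.

## 5 Performance of Efficient Strategies

A strategy might play well without ever computing the value. The next theorem rules this out, even for strategies that do not exploit the opponent's mistakes.

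**Theorem 2.** *Fix an analytic game other than a multiple of log loss, and assume $\mathrm P\ne\mathrm{NP}$. For some constant $C$, no deterministic polynomial time algorithm does either of the following on all positions of the form in Theorem 1(ii).*

*(i) It guarantees a net loss of at most $V_T(x)+N^{-C}$ when started from $x$.*

*(ii) Given the advice, it returns a decision within $N^{-C}$ of the minimizer in (1).*

*Proof.* Take two matching instances $I_1$ and $I_0$. Add $B$, $2B$ and $-3B$ to the three lists of $I_1$, where $B$ exceeds three times the absolute value of every entry. No zero-sum triple now mixes the instances. So their union is solvable only if both are. Build $x$ and $\tau$ from the union.

Each half of the tree has at least $n$ nodes of depth $2j$ with $j$ ones. Assign to half $y$ the experts labeled by $I_y$, together with the type 0 experts needed to fill its classes. This requires no solution. In the first round, let the experts of half $y$ predict $y$. Put $P_1=p$, $P_0=q$, and
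$$U_y=1+\frac{\pi_*}{P_y}\sum_i\ \sum_{t\in\text{list }i\text{ of }I_y}\chi_i(t),\qquad\tau_y=sy+(T-1)(\gamma+g(s))+\eta^{-1}\ln U_y.$$
If $I_y$ is solvable and we play $d$, the opponent can choose outcome $y$ and use the arrangement from Lemma 4. This forces a net loss of at least $\ell(d,y)+\tau_y-\delta$.

Since $pU_1+qU_0=U$, equation (5) gives $f(\tau_1,\tau_0)=\tau+O^*(\varepsilon^3)$. The decision $d^*=g'(\tau_1-\tau_0)$ equalizes the two outcomes in (2), so
$$\ell(d^*,y)+\tau_y\ge\tau-\delta\qquad(y=0,1).$$

Suppose $I_y$ is solvable and $I_{1-y}$ is not. Then $V_T(x)\le\tau-5\delta$. A first decision $d$ that permits a guarantee of $V_T(x)+\delta$ must satisfy
$$\ell(d,y)\le\tau-\tau_y-3\delta\le\ell(d^*,y)-2\delta.$$
The losses are monotone, and they are Lipschitz near $d^*$. For a constant $c>0$ it follows that $d\ge d^*+c\delta$ if $y=1$, and $d\le d^*-c\delta$ if $y=0$. This applies in particular to the minimizer in (1). For large $C$, either algorithm therefore identifies the solvable instance whenever exactly one is solvable.

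We finish with Selman's argument for selective sets [16]. Given a Boolean formula, let $I_y$ encode its satisfiability with the first variable set to $y$. The selected setting preserves satisfiability. Repeating this for each variable decides the formula in polynomial time. ∎

Part (ii) applies to games of any horizon above $\log_2N$ that start from zero scores. The opponent lets all experts agree until $\log_2N+1$ rounds remain. One round of advice then creates the hard scores, up to a common shift.

There is also a consequence for finite games. Restrict squared error to the decisions $0,1/J,\dots,1$, with randomization allowed. On our positions the opponent needs only the advice $0$ and $1$, and rounding our decisions costs at most $2T/J$. So, unless P = NP, the dynamic program discussed in [6] cannot be replaced by an algorithm polynomial in $N$, $T$ and the number of decisions, even with two outcomes.

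These results concern unequal scores and inverse polynomial accuracy. They do not show that it is hard to attain $V_T(0,\dots,0)$, or to come within a constant of the value. They also do not cover piecewise linear entropies, such as that of mistake counting.

## 6 Example: Larger Alphabets

Now fix $m\ge3$ outcomes, and let decisions be probability vectors. Let $\ell$ be finite, continuous and strictly proper. Assume that its entropy $H$ is symmetric, vanishes at the vertices, and is efficiently computable. Assume also that it is analytic with negative definite Hessian near the uniform distribution.

Identity (2) holds with the same proof. Put $M=f-f(0)$. Write $\langle\cdot\rangle$ for the average over coordinates, and let $v=a-\langle a\rangle$. Symmetry gives
$$M(a)=\langle a\rangle+\tfrac\eta2\langle v^2\rangle+\xi\langle v^3\rangle+O(|v|^4),\qquad\eta>0.$$
Log loss has $\xi=\eta^2/6$.

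**Theorem 3.** *Under these assumptions, if $\xi\ne\eta^2/6$, there is a constant $C$ such that computing $V_T(x)$ to within $N^{-C}$ is NP-hard, even when $N=m^T$.*

*Proof.* We follow Case A on the $m$-ary tree, with $T$ least such that $m^{T-2}\ge n$, and with $s=0$, $\mu=M$, $p=1/m$ and $\pi_*=m^{2-T}$. Lemma 1 holds with additive term $Tf(0)$, for scores in an interval of length $H(\frac12,\frac12,0,\dots,0)>0$.

Put $G(u)=M(u,0,\dots,0)$ and $\tilde\kappa=\xi-\eta^2/6$. Then (5) holds with $k=1$ and $\kappa=\tilde\kappa\,pq(q-p)\ne0$. Equation (4) follows for $\rho=G''/(G'(1-G'))$. Forward numbers have the sign of $\kappa$, as before. A good node has equal children, or one child $h_1$ and $m-1$ children $h_0$. Two steps need new arguments.

The first is rigidity. The defect (6) becomes
$$\theta\tilde\kappa\big[(q-p)h\langle v^2\rangle-\langle v^3\rangle\big]+O(h^4).\tag{10}$$
By changing signs, we may take $h>0$ in analyzing the main term. Let $v\ne0$ have range at most $h$, and put $A=\max_yv_y$. The other coordinates sum to $-A$, so $A\le qh$ and $\langle v^2\rangle\ge A^2/(m-1)$. Expanding $\big\langle(A-v)(v+\langle v^2\rangle/A)^2\big\rangle\ge0$ gives
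$$\langle v^3\rangle\le\Big(A-\frac{\langle v^2\rangle}A\Big)\langle v^2\rangle\le\frac{m-2}{m-1}A\langle v^2\rangle\le(q-p)h\langle v^2\rangle.$$
Equality requires one coordinate to exceed all the others by $h$. Thus the main term of (10) is nonnegative. At a lowest bad node the children form, up to $O(h^2)$, one of finitely many patterns in $h\{q,-p,0\}^m$. None of these is constant or gives equality, so the defect there is at least a constant times $|h|^3$. Lemma 3 follows.

Now use $r$ experts of type 1, $(m-1)r$ of type 2 and $m(m-1)r$ of type 3, repeating lists 2 and 3 accordingly. At an inner or outer node, $m-1$ children together take the place of the 0-child.

The second step is to merge these children. In the $w$ variables, $M$ has the expansion
$$\langle w\rangle+\tilde\kappa\eta^{-2}\big\langle(w-\langle w\rangle)^3\big\rangle+O(|w-1|^4).$$
Consider a node within $O^*(\varepsilon)$ of its base values, with gap $h\in\{\alpha,\beta\}$. Take a direction $z$ that has zero sum and is supported on those $m-1$ children. The second derivative in that direction is
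$$\big(-6\tilde\kappa ph/\eta+O(h^2)\big)\langle z^2\rangle\le0.$$
By concavity and symmetry, replacing these children by their average does not decrease the value. In the arrangement built from a solution they are already equal. We may therefore treat them as a single block. Equations (7)–(9) and Lemma 4 then apply, with the new multiplicities in the counting argument. ∎

The hypothesis is easy to check. The maximizer in (2) is the gradient of $M$, so
$$mP_y=1+\eta v_y+3\xi\,(v_y^2-\langle v^2\rangle)+O(|v|^3).$$
For the power entropy $H(P)=1-\sum_yP_y^\zeta$ with rational $\zeta>1$, the maximizer is proportional to $(\text{const}+a_y)^{1/(\zeta-1)}$. This gives $\xi=(2-\zeta)\eta^2/6$. The Brier score is the case $\zeta=2$. For the spherical score the maximizer is proportional to $\text{const}+a_y$, so $\xi=0$. Theorem 3 applies to all of these. We have not obtained a full dichotomy for $m\ge3$.
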